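# A Short Convergence Proof for Perturbed Proximal Point Algorithms for Set-valued Quasi Variational Inclusions in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Li and Shi for a perturbed proximal point algorithm with relative errors. The theorem concerns set-valued variational inclusions with monotone and Lipschitz data in a finite-dimensional Hilbert space. Our proof consists of one norm identity and one extraction of a subsequence. The theorem needs two assumptions that its original statement leaves implicit: a solution must exist, and the step sizes $\beta_k$ must not be too small. We assume only $\sum\beta_k^2=\infty$, and show that this condition on the step sizes cannot be weakened.

**Keywords:** Set-valued variational inclusion; Proximal point algorithm; Relative error; Fejér monotonicity

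## 1. Introduction

Many variational inequalities and operator equations are instances of the following problem. Let $H$ be a real Hilbert space, $\Omega\subset H$ a closed convex set and $A:H\to2^H$ a maximal monotone operator. Given set-valued operators $T,V$ and maps $N:H\times H\to H$ and $g:H\to H$, find $u\in H$ with $g(u)\in\Omega$, together with $w\in Tu$ and $y\in Vu$, such that

$$0\in N(w,y)+A(g(u)).\tag{1.1}$$

We then call $u$ a solution.

Noor [7] treated this problem under strong monotonicity. Li and Shi [5] assumed only monotonicity, and their main result [5, Theorem 3.1] asserts that a perturbed proximal point algorithm converges when $H$ is finite dimensional. For a single maximal monotone operator, such algorithms descend from Rockafellar's [8]. Relative error criteria were studied by Solodov and Svaiter [9], Han and He [2], and He, Liao and Yang [3].

We know of two earlier routes to the theorem. The proof in [5] passes through two preparatory lemmas, and then uses Nadler's selection lemma to build auxiliary sequences in $T$ and $V$. Alternatively, one can apply the theory of [3, 9, 10] to

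$$F(x)=N(Tg^{-1}x,Vg^{-1}x)+A(x).$$

This requires first showing that $F$ is maximal monotone, for instance by the single-valuedness of lower semicontinuous monotone maps [4] and a sum theorem.

The purpose of this paper is to give a proof that needs less than either route. We remove $g$ by a change of variable, obtain the descent inequality by a single expansion, and take the limit of the iterates and their selections together. No selection lemma, resolvent or maximality of $F$ is used.

The underlying mechanism is not new. The descent inequality is that of Solodov and Svaiter [9] (see also [10, Lemma 2.9]), and its reuse at a cluster point is the classical Fejér argument, which also appears in [5]. Our simplification concerns the set-valued theorem. For $N=0$ and $g=I$ the proof is essentially the standard one, which we do not claim to improve. The condition $\sum\beta_k^2=\infty$ is due to Brézis and Lions [1] for the exact method, and squared step sizes also govern the residual estimates of Monteiro and Svaiter [6].

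## 2. Preliminary

From now on $H$ is finite dimensional and $\Omega$ is nonempty, closed and convex. Let $CB(H)$ be the family of nonempty closed bounded subsets of $H$, with Hausdorff metric $d_H$, and let $T,V:H\to CB(H)$.

**Definition 2.1** The map $N$ is *$g$-monotone in both arguments* if, for all $u_1,u_2,z\in H$, $w_i\in Tu_i$ and $y_i\in Vu_i$,

$$\langle N(w_1,z)-N(w_2,z),\,g(u_1)-g(u_2)\rangle\ge0,$$

$$\langle N(z,y_1)-N(z,y_2),\,g(u_1)-g(u_2)\rangle\ge0.$$

It is *Lipschitz continuous in both arguments* if the maps $N(\cdot,z)$ and $N(z,\cdot)$ are Lipschitz with constants independent of $z$.

The second property makes $N$ jointly continuous. The first gives, on changing one argument at a time,

$$\langle N(w_1,y_1)-N(w_2,y_2),\,g(u_1)-g(u_2)\rangle\ge0.\tag{2.1}$$

**Definition 2.2** The operator $T$ is *$H$-Lipschitz continuous* if there is $\mu>0$ such that $d_H(Tu,Tu')\le\mu\|u-u'\|$ for all $u,u'\in H$.

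We use three elementary facts.

**(a)** An $H$-Lipschitz operator $T$ maps bounded sets to bounded sets and has closed graph. Indeed, $\operatorname{dist}(w,Tu')\le\mu\|u-u'\|$ whenever $w\in Tu$. Take $u'=0$ for the first claim, and let $u\to u'$ for the second.

**(b)** A maximal monotone operator has closed graph. Indeed, a limit of pairs in the graph is monotonically related to every pair in the graph, and so belongs to it.

**(c)** The projection onto $\Omega$ satisfies $\|P_\Omega x-p\|\le\|x-p\|$ for $x\in H$ and $p\in\Omega$.

## 3. Main result

We first recall the two algorithms of [5]. In both, $\beta_k>0$ and $0\le\eta_k\le\nu<1$.

**Algorithm 3.1** Start from $u_0$ with $g(u_0)\in\Omega$. Given $u_k$, choose $\bar u_k,e_k\in H$, $\bar w_k\in T\bar u_k$ and $\bar y_k\in V\bar u_k$ such that

$$g(u_k)+e_k\in g(\bar u_k)+\beta_k\big(N(\bar w_k,\bar y_k)+A(g(\bar u_k))\big),\tag{3.1}$$

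$$\|e_k\|\le\eta_k\|g(u_k)-g(\bar u_k)\|.\tag{3.2}$$

Then define $u_{k+1}$ by $g(u_{k+1})=P_\Omega[g(\bar u_k)-e_k]$.

**Algorithm 3.2** Proceed as in Algorithm 3.1, but put $d_k=g(u_k)-g(\bar u_k)+e_k$ and use the update

$$g(u_{k+1})=P_\Omega[g(u_k)-\alpha_kd_k],\qquad \alpha_k=\gamma_k\frac{\langle g(u_k)-g(\bar u_k),d_k\rangle}{\|d_k\|^2},$$

where $\gamma_k\in(0,2)$. If $d_k=0$, take $\alpha_k=0$.

**Remark 3.1** In [5], consecutive selections from $T$ and $V$ must satisfy four further inequalities. We do not need them, so our results cover every sequence allowed there.

**Theorem 3.1** *Let $H$ be finite dimensional and $A$ maximal monotone. Let $N$ be $g$-monotone and Lipschitz continuous in both arguments, let $T,V$ be $H$-Lipschitz continuous, and let $g$ be invertible with $g^{-1}$ Lipschitz continuous. Suppose that (1.1) has a solution and that $\sum\beta_k^2=\infty$. Then every sequence $\{u_k\}$ generated by Algorithm 3.1 converges to a solution of (1.1).*

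**Proof.** Replace $T,V,u_k,\bar u_k$ by $Tg^{-1},Vg^{-1},g(u_k),g(\bar u_k)$. This preserves the hypotheses, and $g^{-1}$ carries limits and solutions back. So we may assume $g=I$. Put $r_k=u_k-\bar u_k$ and $v_k=(r_k+e_k)/\beta_k$. Then (3.1) reads

$$v_k-N(\bar w_k,\bar y_k)\in A(\bar u_k).\tag{3.3}$$

Let $u$ be any solution. By (1.1), (3.3), (2.1) and the monotonicity of $A$, we have $\langle v_k,\bar u_k-u\rangle\ge0$. Use (c), expand about $\bar u_k-u$, and apply (3.2):

$$
\begin{aligned}
\|u_k-u\|^2-\|u_{k+1}-u\|^2
&\ge\|(\bar u_k-u)+r_k\|^2-\|(\bar u_k-u)-e_k\|^2\\
&=2\beta_k\langle v_k,\bar u_k-u\rangle+\|r_k\|^2-\|e_k\|^2\\
&\ge(1-\nu^2)\|r_k\|^2.
\end{aligned}\tag{3.4}
$$

Since a solution exists, $\{u_k\}$ is bounded and $\sum\|r_k\|^2<\infty$. Hence $\{\bar u_k\}$ is bounded, and so are $\{\bar w_k\}$ and $\{\bar y_k\}$ by (a). Moreover $\liminf\|v_k\|=0$, because $\beta_k\|v_k\|\le2\|r_k\|$ and $\sum\beta_k^2=\infty$. Thus, along some subsequence,

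$$(u_k,\bar u_k,\bar w_k,\bar y_k,v_k)\to(u^\infty,u^\infty,w,y,0).$$

The set $\Omega$ and the graphs of $T,V,A$ are closed, and $N$ is continuous. Therefore $u^\infty\in\Omega$, $w\in Tu^\infty$, $y\in Vu^\infty$ and, by (3.3), $-N(w,y)\in A(u^\infty)$. So $u^\infty$ is a solution. By (3.4), $\|u_k-u^\infty\|$ is nonincreasing. It tends to $0$ along a subsequence, and hence it tends to $0$. ∎

**Remark 3.2** Solvability and a condition on $\beta_k$ are missing from the statement of [5, Theorem 3.1], but its proof uses both. Its lemmas start from a solution, and its limit (3.8) divides by $\beta_k$, a step that is justified when $\inf\beta_k>0$. The printed statement is false if either assumption is omitted. To see this, take $\Omega=H$, $g=I$, $N=0$, $Tu=Vu=\{0\}$ and $e_k=0$.

(i) Let $H=\mathbb R$ and $A(u)=\{1\}$. All the other hypotheses on the data hold, and the algorithm gives $u_{k+1}=u_k-\beta_k$. But (1.1) has no solution.

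(ii) Let $\{\beta_k\}$ be any positive sequence with $\sum\beta_k^2<\infty$. We use the classical rotation example: $H=\mathbb C\cong\mathbb R^2$, $A(u)=\{iu\}$ and $u_0=1$. This operator is maximal monotone, and the only solution is $0$. However, $u_{k+1}=u_k/(1+i\beta_k)$, so

$$|u_k|^2=\prod_{j<k}(1+\beta_j^2)^{-1}\ge\exp\Big(-\sum_{j\ge0}\beta_j^2\Big)>0.$$

Thus Theorem 3.1 covers exactly those step sequences for which convergence holds for all solvable problems in this class.

**Remark 3.3** No Lipschitz constant enters the argument. The continuity hypotheses can therefore be weakened: it suffices that $N$ and $g^{-1}$ be continuous, and that $T,V$ have closed graphs and map bounded sets to bounded sets. In this generality $F$ need not be maximal monotone. For example, take $H=\mathbb R$, $g=I$, $A=0$, $N(w,y)=w$, $Vu=\{0\}$, $T0=\{-1,0,1\}$ and $Tu=\{\operatorname{sgn}u\}$ for $u\ne0$.

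The same proof handles the second algorithm, whose convergence is left to the reader in [5].

**Theorem 3.2** *Under the hypotheses of Theorem 3.1, let $\{u_k\}$ be generated by Algorithm 3.2. Then every solution $u$ satisfies*

$$\|g(u_{k+1})-g(u)\|^2\le\|g(u_k)-g(u)\|^2-\gamma_k(2-\gamma_k)(1-\eta_k^2)\|g(u_k)-g(\bar u_k)\|^2.\tag{3.5}$$

*If also $\inf\gamma_k(2-\gamma_k)>0$, then $\{u_k\}$ converges to a solution.*

**Proof.** Again take $g=I$, so that $d_k=r_k+e_k=\beta_kv_k$. If $d_k=0$, then $r_k=0$ by (3.2), so $u_{k+1}=u_k$ and (3.5) holds.

Otherwise put $s_k=\langle r_k,d_k\rangle$, which is nonnegative by (3.2). As before $\langle d_k,\bar u_k-u\rangle\ge0$, that is, $\langle d_k,u_k-u\rangle\ge s_k$. By (c),

$$\|u_k-u\|^2-\|u_{k+1}-u\|^2\ge2\alpha_ks_k-\alpha_k^2\|d_k\|^2=\gamma_k(2-\gamma_k)\frac{s_k^2}{\|d_k\|^2}.$$

Now (3.5) follows from

$$\frac{s_k^2}{\|d_k\|^2}\ge2s_k-\|d_k\|^2=\|r_k\|^2-\|e_k\|^2\ge(1-\eta_k^2)\|r_k\|^2.$$

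If $\inf\gamma_k(2-\gamma_k)>0$, we obtain the conclusion of (3.4) with another positive constant in place of $1-\nu^2$. The rest of the proof of Theorem 3.1 applies unchanged. ∎
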